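# The Price of Counterfactual Fairness When the Causal Model Must Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactually fair predictor is built from a causal model, and in practice that model is estimated from data. The best accuracy under counterfactual fairness is known when an invertible causal model is given. We determine it when the model must be learned, with lower bounds that hold for every learning algorithm.

For regular parametric models we find the exact limiting trade-off between risk and total effect. At total effect $t/\sqrt n$, the optimal risk is the value of a total variation denoising problem weighted by the Cramér–Rao covariance of the counterfactuals. We give a learner that attains this curve and show that the plug-in method can miss it by an unbounded factor.

For nonparametric monotone models on any causal graph, the trade-off is a staircase. A noise variable can be used when the fairness budget dominates the rate at which its mechanism can be learned, and is useless when the budget is of smaller order. If the true model is guessed correctly and only has to be checked, testing rates replace estimation rates. In particular, a learner that guarantees exact fairness can asymptotically do no better than discard every descendant of the sensitive attribute.

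## 1 Introduction

Predictions used in lending, hiring and medicine should not depend on the demographic group of the person concerned. Counterfactual fairness (CF) formalizes this by asking that a prediction stay the same under an intervention on the sensitive attribute (Kusner et al., 2017). Only one version of each person is observed, so enforcing CF requires a causal model.

Kusner et al. (2017) described a cautious approach, which uses only the non-descendants of the sensitive attribute, and more informative approaches, which also use inferred noise variables. Zhou et al. (2024) settled how accurate a fair predictor can be when the model is invertible and known. Their optimal predictor averages the Bayes predictions for a person and for that person's counterfactual. They also showed that their plug-in method, PCF, has total effect at most $L\varepsilon$ when the predictor is $L$-Lipschitz and the counterfactuals have error $\varepsilon$. They named access to the true counterfactuals as a main limitation.

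An upper bound for one method does not say what the lack of this access costs. A different learner might be insensitive to errors in the model, or might achieve fairness without estimating a model at all. We therefore ask: *given $n$ observations and a bound on the total effect in the true model, what is the least risk that any learner can achieve?* Our contributions are as follows.

1. We determine the exact limiting trade-off, including constants, for regular parametric families of invertible causal models (Theorem 3.2). The lower bound makes no smoothness or structural assumption on the learned predictor.
2. We give a learner that attains this trade-off. Its target is the predictor of Zhou et al. after a specific total variation denoising.
3. For nonparametric monotone models on an arbitrary graph, we determine the limiting risk at all vanishing budgets outside finitely many critical orders (Theorem 3.5). The thresholds have no logarithmic gaps.
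4. We deduce that the cautious approach of Kusner et al. is optimal among learners that guarantee total effect $o(n^{-1/2})$ over this class, although all counterfactuals in the class are identifiable (Corollary 3.6).

## 2 Preliminaries

**Notation.** The sensitive attribute is $A\in\{0,1\}$, with fixed probabilities $w_0,w_1>0$. The features are $X\in\mathbb R^d$ and the target is $Y\in[0,1]$. A predictor is a measurable function $\phi(x,a)\in[0,1]$. Its risk is $\mathcal R(\phi)=\mathbb E\,\ell(\phi(X,A),Y)$, where $\ell$ is the squared loss or the cross-entropy loss. The Bayes predictor is $\phi^*$ and its risk is $\mathcal R^*$.

**Counterfactuals.** As in Zhou et al. (2024), $X=F(U,A)$, where the noise $U\sim\mu$ is independent of $A$ and each $F(\cdot,a)$ is invertible. A person with noise $u$ has features $F(u,a)$ in the world where $A$ is set to $a$.

**Counterfactual fairness.** Violations of CF are measured by the total effect
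$$\mathrm{TE}(\phi)=\mathbb E\,\big|\phi(F(U,1),1)-\phi(F(U,0),0)\big|.$$
Thus $\mathrm{TE}(\phi)=0$ exactly when the prediction is a function $g(U)$. We write $L(g)=\mathbb E\,\ell(g(U),Y)$. The optimal fair predictor of Zhou et al. is the minimizer of $L$,
$$\eta(u)=\mathbb E[Y\mid U=u]=\sum_a w_a\,\phi^*(F(u,a),a),$$
and we call $\mathcal R^*_{\rm CF}=L(\eta)$ the *oracle risk*.

## 3 Counterfactual Fairness with a Learned Causal Model

### 3.1 Problem Setup

The true model belongs to a known class. A *learner* maps $n$ independent observations of $(X,A,Y)$, and possibly a random seed, measurably to a predictor $\hat\phi_n$. It may have any pretrained model built in. Risk and total effect are always evaluated in the true model, which we indicate by a subscript when needed. All proofs are in Appendix A.

### 3.2 The Exact Trade-off in Parametric Models

Let the models be indexed by $\theta$ in an open set $\Theta\subset\mathbb R^p$, and let $P_\theta$ be the law of $(X,A,Y)$.

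**Assumption 3.1.**

1. $U$ has a fixed smooth positive density $\rho$ on $\mathbb R^d$. The map $F_\theta(u,a)$ is smooth in $(\theta,u)$, and each $F_\theta(\cdot,a)$ is a diffeomorphism of $\mathbb R^d$.
2. The family $P_\theta$ is differentiable in quadratic mean, with score $s_\theta$. Its Fisher information $I(\theta)$ is positive definite and locally Lipschitz.
3. There is an efficient estimator $\hat\theta\in\Theta$. That is, for every $\theta$ we have $\mathbb E_\theta|\hat\theta-\theta|^2=O(1/n)$ and
$$\sqrt n(\hat\theta-\theta)=I(\theta)^{-1}n^{-1/2}\textstyle\sum_i s_\theta(X_i,A_i,Y_i)+o_P(1).$$
4. The matrix $V_\theta(U)$ defined below is integrable.

Define the $d\times p$ matrices
$$V_{a,\theta}(u)=\big(D_uF_\theta(u,a)\big)^{-1}\partial_\theta F_\theta(u,a),\qquad V_\theta=V_{1,\theta}-V_{0,\theta},\qquad W_\theta=V_\theta I(\theta)^{-1/2}.$$
If we infer a person's noise using $\hat\theta$, the two worlds give answers that differ by about $V_\theta(u)(\hat\theta-\theta)$. The Cramér–Rao covariance of this difference is $\Sigma_\theta(u)/n$, where $\Sigma_\theta=W_\theta W_\theta^\top$.

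Put $c_0=\sqrt{2/\pi}$. For smooth $g$, define the weighted total variation
$$J_\theta(g)=c_0\,\mathbb E\sqrt{\nabla g(U)^\top\Sigma_\theta(U)\nabla g(U)}.$$
Integration by parts extends it to all bounded measurable $g$:
$$J_\theta(g)=c_0\sup\Big\{\int g\,\operatorname{div}(\rho W_\theta\xi)\,du:\ \xi\in C_c^\infty(\mathbb R^d;\mathbb R^p),\ |\xi|\le1\Big\}.\tag{1}$$
Finally, let
$$\Phi_\theta(t)=\inf\{L_\theta(g):\ g:\mathbb R^d\to[0,1],\ J_\theta(g)\le t\}.$$

**Theorem 3.2.** *Let Assumption 3.1 hold.*

*(a) For every learner, the following holds at Lebesgue-almost every $\theta$ and for all $t\ge0$:*
$$\limsup_n\sqrt n\,\mathbb E_\theta\mathrm{TE}(\hat\phi_n)\le t\quad\Longrightarrow\quad\limsup_n\mathbb E_\theta\mathcal R(\hat\phi_n)\ge\Phi_\theta(t).$$

*(b) For every $t>0$, Algorithm 1 satisfies, at every $\theta$,*
$$\limsup_n\sqrt n\,\mathbb E_\theta\mathrm{TE}(\hat\phi_n)\le t\quad\text{and}\quad\limsup_n\mathbb E_\theta\mathcal R(\hat\phi_n)\le\Phi_\theta(t).$$

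The null set in (a) is unavoidable, since a learner that always outputs the oracle predictor for one fixed parameter is perfect at that parameter.

For the squared loss, the theorem splits the price of fairness into two terms:
$$\Phi_\theta(t)-\mathcal R^*=\big(\mathcal R^*_{\rm CF}-\mathcal R^*\big)+\inf_{J_\theta(g)\le t}\mathbb E\big(g(U)-\eta(U)\big)^2 .$$
The first is the price computed by Zhou et al. The second is the price of learning the model. It is a weighted form of the denoising problem of Rudin, Osher and Fatemi (1992), and it tends to zero as $t\to\infty$.

The algorithm uses a fixed list of smooth functions and an integer $k_n$ that tends slowly to infinity. Both are specified in the appendix. Let $\mathcal G_k$ consist of the first $k$ functions on the list.

> **Algorithm 1 (Denoised counterfactual fairness).** Input: the sample and $t>0$.
>
> 1. Compute an estimate $\tilde\theta$ from the first $m=\lceil\sqrt n\rceil$ observations and $\hat\theta$ from the others.
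> 2. Among the $g\in\mathcal G_{k_n}$ with $J_{\tilde\theta}(g)\le t$, let $\hat g$ minimize $\sum_{i\le m}\ell\big(g(F_{\tilde\theta}^{-1}(X_i,A_i)),Y_i\big)$.
> 3. Output $\hat\phi_n(x,a)=\hat g(F_{\hat\theta}^{-1}(x,a))$.

For predictors of this form, $J_\theta$ comes from a Taylor expansion. The difficulty in (a) is that a general learner may output unrelated, discontinuous functions for the two groups and choose them using the whole sample. We test their difference against a bounded function of the unknown parameter whose posterior mean is exactly zero. Every derivative then falls on the test function.

At the strict end of the curve, the loss of accuracy can be complete.

**Corollary 3.3.** *Suppose that the columns of $V_\theta$, viewed as vector fields, span $\mathbb R^d$ at every point together with their iterated Lie brackets. Then $\Phi_\theta(0)$ is the risk of the best constant. Hence, at almost every such $\theta$, a learner with expected total effect $o(n^{-1/2})$ has $\limsup_n\mathbb E_\theta\mathcal R(\hat\phi_n)$ at least that risk.*

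### 3.3 The Trade-off When Only the Graph Is Known

Fix a directed acyclic graph on $A,X_1,\dots,X_d$, listed in topological order. Let $Z_j$ be the vector of parents of $X_j$, and let $d_j$ be the number of parents other than $A$. Let $D$ be the set of indices of the descendants of $A$. Fix $K>1$ and $\beta_1,\dots,\beta_d>0$.

**Assumption 3.4.** The class $\mathcal M$ consists of the models
$$X_j=H_j^{-1}(U_j\mid Z_j),\qquad U\sim\mathrm{Unif}[0,1]^d.$$
Here $H_j(\cdot\mid z)$ is a distribution function on $[0,1]$ with density in $[1/K,K]$. For every $x$, the function $H_j(x\mid\cdot)$ has $\beta_j$-Hölder norm at most $K$ in the continuous parents. The law of $Y$ given $(X,A)$ is arbitrary.

The $H_j$ are observable conditional distribution functions, so all counterfactual features are identified. We use the following terms.

- A model is *regular* if it satisfies the bounds with some $K'<K$ and, for each $j\in D$, the values of $Z_j$ in the two worlds differ almost surely. The second condition is automatic for children of $A$.
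- We write $M_n\to M$ if $dP_{M_n}/dP_M\to1$ uniformly.
- A learner is *$\delta_n$-fair* if $\sup_{M\in\mathcal M}\mathbb E_M\mathrm{TE}(\hat\phi_n)\le\delta_n$ for all large $n$.

For a set $S$ of indices, let
$$\mathcal R_S(M)=\mathbb E_M\,\ell\big(\mathbb E_M[Y\mid U_S],Y\big).$$
Given rates $r_j=r_j(n)$, we say that a budget $\delta_n\to0$ *selects* $S$ if $S$ contains all non-descendants, $\delta_n/r_j\to\infty$ for $j\in S\cap D$, and $\delta_n/r_j\to0$ for $j\notin S$.

**Theorem 3.5.** *Let Assumption 3.4 hold.*

*(a) (Learning the model.) Let $\delta_n$ select $S$ for the rates $r_j=n^{-\beta_j/(2\beta_j+d_j)}$. There is a $\delta_n$-fair learner such that*
$$\limsup_n\mathbb E_{M_n}\mathcal R(\hat\phi_n)\le\mathcal R_S(M)\quad\text{whenever }M_n\to M\text{ in }\mathcal M.$$
*Conversely, for every $\delta_n$-fair learner and every regular $M$, there are $M_n\to M$ in $\mathcal M$ with*
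$$\liminf_n\mathbb E_{M_n}\mathcal R(\hat\phi_n)\ge\mathcal R_S(M).$$

*(b) (Checking a correct model.) Let $\delta_n$ select $S$ for the rates $r_j=n^{-2\beta_j/(4\beta_j+d_j)}$, and let $M$ be regular. Every $\delta_n$-fair learner satisfies*
$$\liminf_n\mathbb E_M\mathcal R(\hat\phi_n)\ge\mathcal R_S(M).$$
*Some $\delta_n$-fair learner, which has $M$ built in, has risk at $M$ converging to $\mathcal R_S(M)$.*

For the squared loss, the extra price is
$$\mathcal R_S-\mathcal R^*_{\rm CF}=\mathbb E\big(\mathbb E[Y\mid U]-\mathbb E[Y\mid U_S]\big)^2.$$
For binary $Y$ and cross-entropy, the total price is
$$\mathcal R_S-\mathcal R^*=I(A;Y\mid U)+I(U_{S^c};Y\mid U_S),$$
whose first term is again that of Zhou et al. The set $S$ need not be closed under taking ancestors. A node's noise can be usable even when the mechanisms above it are too hard to learn.

Part (b) describes an analyst who posits a model and validates it on data. Even when the posited model is true, a guarantee that remains valid if it is false has a price. This lower bound holds at every regular model, which gives the following consequence.

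**Corollary 3.6.** *Let $\delta_n=o(n^{-1/2})$, for instance $\delta_n=0$. At every regular model, the least limiting risk of a $\delta_n$-fair learner equals the risk of the best predictor that uses only the non-descendants of $A$.*

## 4 Related Works

**Methods for counterfactual fairness.** Kusner et al. (2017) and Zuo et al. (2023) construct fair predictors from a given model, and Zhou et al. (2024) find the optimal one. Monotone mechanisms are used for fair prediction by Plečko and Meinshausen (2020), and their identifiability is studied by Nasr-Esfahany et al. (2023). Zhou et al. and Ma et al. (2023) bound the unfairness of particular methods by the error in the counterfactuals. Russell et al. (2017) enforce fairness across several candidate models. To our knowledge, no earlier work gives the optimal trade-off with an estimated counterfactual map.

**Statistical limits of fair prediction.** The closest lower bounds take the causal maps as known. Generali Lince et al. (2026) obtain matching rates of order $n^{-1/3}$, up to logarithms, for a version of CF with resampled noise. They assume that the map recovering the latent variable is given. Huh et al. (2026) obtain minimax regret for counterfactually fair bandits with known factual and counterfactual feature maps. Nilforoshan et al. (2022) show that causal constraints can force degenerate policies at the population level. In contrast, the losses in Corollaries 3.3 and 3.6 are due entirely to finite data.

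Demographic parity behaves differently. It can be enforced to order $n^{-1/2}$ in any dimension by post-processing (Chzhen et al., 2020), whereas the thresholds in Theorem 3.5 deteriorate with the number of parents.

**Sources of the techniques.** The almost-everywhere form of an efficiency bound goes back to Le Cam; see van der Vaart (1998). Total variation is a known limit of averaged small differences (Bourgain et al., 2001), and derivative penalties have long been used to encourage invariance (Simard et al., 1992). Lemma A.2 is a version of the approximation theorem of Franchi et al. (1996). The bump priors and the two rates in Theorem 3.5 are classical, due to Assouad, Stone and Ingster; see Tsybakov (2009) and Ingster and Suslina (2003). The new step is to show that a learner, which need not estimate anything, must pay for this uncertainty in prediction risk.

## 5 Examples

**Linear Gaussian models.** On any graph, let $X_j=c_j+b_j^\top Z_j+U_j$ with $U\sim N(0,\mathrm{Id})$ and unknown coefficients. Let the law of $Y$ given $(X,A)$ be fixed. Assumption 3.1 holds with least squares, reset to zero when the empirical Gram matrix has an eigenvalue below $1/n$.

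The difference $\Delta_j$ between the values of $Z_j$ in the two worlds is constant. The information matrix is block diagonal, so $\Sigma_\theta$ is diagonal with entries $\Delta_j^\top\mathrm{Cov}(Z_j)^{-1}\Delta_j$. Since $\mathrm{Cov}(Z_j,A)=w_0w_1\Delta_j$,
$$J_\theta(g)=\sqrt{\frac{2}{\pi w_0w_1}}\ \mathbb E\Big(\sum_jR_j^2\,(\partial_jg(U))^2\Big)^{1/2},$$
where $R_j^2$ is the squared multiple correlation of $A$ with the parents of $X_j$. So the cost of using $U_j$ is set by how well the parents of $X_j$ linearly predict $A$.

**The plug-in method can be far from optimal.** Let $X=\theta A+U$ with $U\sim N(0,1)$ and true parameter $\theta_0$. Use the squared loss, and fix the law of $Y$ given $(X,A)$ so that $\phi^*(x,a)=f(x-\theta_0a)$, where
$$f(u)=\tfrac12+\tfrac14\tanh u+\varepsilon\sin(u/\varepsilon^2).$$
Give PCF the exact $\phi^*$ and the counterfactuals computed from $\hat\theta$. A Taylor expansion gives $\sqrt n\,\mathbb E\,\mathrm{TE}\to J_{\theta_0}(f)\asymp1/\varepsilon$.

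Take the budget $t=J_{\theta_0}(\tfrac14\tanh)$. A mixture of PCF and a constant meets it only with weight $O(\varepsilon)$ on PCF. As $\varepsilon\to0$, the limiting excess risk of that mixture is at least $\mathrm{Var}(\tanh U)/16-o(1)$. Algorithm 1 meets the same budget with limiting excess risk at most $\varepsilon^2$.

**A staircase.** Take the complete graph on $A,X_1,X_2,X_3$, with $\beta_j=1$ and $\delta_n=n^{-\gamma}$. Theorem 3.5 gives the usable noise variables.

| Exponent $\gamma$ | Model learned | Correct model checked |
|---|---|---|
| $(0,1/4)$ | $U_1,U_2,U_3$ | $U_1,U_2,U_3$ |
| $(1/4,1/3)$ | $U_1,U_2$ | $U_1,U_2,U_3$ |
| $(1/3,2/5)$ | $U_1$ | $U_1,U_2$ |
| $(2/5,1/2)$ | $U_1$ | $U_1$ |
| $(1/2,\infty)$ | none | none |

## 6 Conclusion and Discussion

**Conclusion.** Learning the causal model adds a second term to the price of counterfactual fairness. In parametric models, this term is the error of a total variation denoising of the oracle predictor. In nonparametric models, it is the predictive value of the noise variables whose mechanisms cannot be determined to within the budget.

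**Limitations.** The results are asymptotic in fixed dimension, and they concern invertible, identified models with a binary attribute. Algorithm 1 establishes what is statistically attainable, and we make no claim about its speed of convergence or computational cost. When $\delta_n\asymp r_j$, monotonicity in the budget places the nonparametric risk between two adjacent steps. We do not determine its exact value there.

## References

- Audibert, J.-Y., Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Bourgain, J., Brezis, H., Mironescu, P. (2001). Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*.
- Chzhen, E., Denis, C., Hebiri, M., Oneto, L., Pontil, M. (2020). Fair regression with Wasserstein barycenters. *NeurIPS*.
- DiPerna, R., Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98.
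- Franchi, B., Serapioni, R., Serra Cassano, F. (1996). Meyers–Serrin type theorems and relaxation of variational integrals depending on vector fields. *Houston J. Math.* 22.
- Generali Lince, M., Gaucher, S., Vie, J.-J., Loiseau, P. (2026). Counterfactually fair regression via optimal transport. arXiv:2605.28251.
- Huh, J., Bae, S., Lee, D. (2026). Minimax optimal regret for causal logistic bandits with counterfactual fairness. arXiv:2610.01377.
- Ingster, Yu., Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kusner, M., Loftus, J., Russell, C., Silva, R. (2017). Counterfactual fairness. *NeurIPS*.
- Ma, Y., Melnychuk, V., Frauen, D., Feuerriegel, S. (2023). Consistent end-to-end estimation for counterfactual fairness. arXiv:2310.17687.
- Nasr-Esfahany, A., Alizadeh, M., Shah, D. (2023). Counterfactual identifiability of bijective causal models. *ICML*.
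- Nilforoshan, H., Gaebler, J., Shroff, R., Goel, S. (2022). Causal conceptions of fairness and their consequences. *ICML*.
- Plečko, D., Meinshausen, N. (2020). Fair data adaptation with quantile preservation. *JMLR* 21.
- Rudin, L., Osher, S., Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. *Physica D* 60.
- Russell, C., Kusner, M., Loftus, J., Silva, R. (2017). When worlds collide: integrating different counterfactual assumptions in fairness. *NeurIPS*.
- Simard, P., Victorri, B., LeCun, Y., Denker, J. (1992). Tangent Prop. *Advances in Neural Information Processing Systems* 4.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Zhou, Z., Liu, T., Bai, R., Gao, J., Kocaoglu, M., Inouye, D. (2024). Counterfactual fairness by combining factual and counterfactual predictions. *NeurIPS*. arXiv:2409.01977.
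- Zuo, Z., Khalili, M., Zhang, X. (2023). Counterfactually fair representation. *NeurIPS*.

## A Proofs

### A.1 Three lemmas

**Lemma A.1.** *Let $\hat\phi_n$ be random predictors and fix a model. Suppose that the two functions $u\mapsto\mathbb E\,\hat\phi_n(F(u,a),a)$, $a=0,1$, converge weakly in $L^2(\mu)$ to the same $g$. Then $\liminf_n\mathbb E\mathcal R(\hat\phi_n)\ge L(g)$. The same holds after integration over a bounded set of parameters, with weak convergence in $L^2(d\theta\otimes\mu)$.*

*Proof.* The risk equals $\mathbb E\,\ell(G_A(U),Y)$, where $G_a=\phi(F(\cdot,a),a)$. This functional of $(G_0,G_1)$ is convex. By Fatou's lemma it is lower semicontinuous in norm, and hence weakly lower semicontinuous. Now apply Jensen's inequality. The integrated functional has the same properties. ∎

For each integer $R$, consider the smooth functions $\mathbb R^d\to(0,1)$ that equal $1/2$ outside the ball of radius $R$. Choose a countable subset that is dense in the $C^1$ norm. Let $\mathcal G$ be the union of these subsets, listed with the constant $1/2$ first.

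**Lemma A.2.** *For $t>0$, $\Phi_\theta(t)=\inf\{L_\theta(g):g\in\mathcal G,\ J_\theta(g)<t\}$.*

*Proof.* We drop $\theta$ from the notation. Let $J(g)\le t$, and replace $g$ by $(1-\epsilon)g+\epsilon/2$. This makes $J(g)<t$ and, by convexity, increases $L$ by at most $\epsilon L(1/2)$. The values now lie in $[\epsilon/2,1-\epsilon/2]$, where $L$ is continuous under convergence in measure. Put $f=g-1/2$.

Take smooth compactly supported cutoffs $0\le\chi_R\le1$ that equal $1$ on the ball of radius $R$ and satisfy $|\nabla\chi_R|\le1/R$. The product rule in (1) gives
$$J(\chi_Rf)\le J(f)+c_0\,\mathbb E|W(U)|/R.$$
We may therefore assume that $f$ has compact support.

By (1), the distribution $\nu=\rho W^\top\nabla f$ is a vector measure of mass $J(f)/c_0$. Let $\varphi_\sigma$ be a standard mollifier. Friedrichs' lemma states that $b\cdot\nabla(f*\varphi_\sigma)-(b\cdot\nabla f)*\varphi_\sigma\to0$ in $L^1$ for every smooth vector field $b$ (DiPerna and Lions, 1989, Lemma II.1). Applying it to the columns of $\rho W$ gives
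$$J(f*\varphi_\sigma)\le c_0\|\nu*\varphi_\sigma\|_{L^1}+o(1)\le J(f)+o(1).$$
Finally, approximate $1/2+f*\varphi_\sigma$ in $C^1$ by members of $\mathcal G$ that equal $1/2$ outside a common ball. ∎

**Lemma A.3.** *Let $E$ be a set of positive measure in a closed ball $B\subset\Theta$. Draw $\vartheta$ uniformly from $E$, and draw the data $\mathcal D$ from $P_\vartheta^n$. Let $Z=\sqrt n\,I(\hat\theta)^{1/2}(\vartheta-\hat\theta)$. Then $\|\mathrm{Law}(Z\mid\mathcal D)-N(0,\mathrm{Id})\|_{\rm TV}\to0$ in probability.*

*Proof.* First let $E=B$. We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It assumes differentiability in quadratic mean, nonsingular information, a continuous positive prior density at the true $\theta$, and uniformly consistent tests of $\theta$ against complements of its neighborhoods. It concludes that the posterior of $\sqrt n(\vartheta-\theta)$ approaches $N(\Delta_n,I(\theta)^{-1})$ in total variation, in probability, where $\Delta_n$ is the linear term in Assumption 3.1(3).

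The tests exist because $B$ is compact and $\theta\mapsto P_\theta$ is injective and continuous in total variation (ibid., Lemma 10.6). Efficiency of $\hat\theta$ and continuity of $I$ now give the claim for $E=B$.

For general $E$, the posterior is the posterior $\Pi_B$ conditioned on $E$. The total variation distance between the two is $1-\Pi_B(E\mid\mathcal D)$. The parameter is a measurable function of the infinite sample, so martingale convergence gives $\Pi_B(E\mid\mathcal D)\to1$ almost surely on $\{\vartheta\in E\}$. ∎

### A.2 Proof of Theorem 3.2(a)

**Step 1: a limiting predictor.** Let $t^*(\theta)=\limsup_n\sqrt n\,\mathbb E_\theta\mathrm{TE}$ and $r^*(\theta)=\limsup_n\mathbb E_\theta\mathcal R$. Only parameters where both are finite matter. These are covered by countably many sets
$$E_0=\{\theta\in B:\ \sqrt n\,\mathbb E_\theta\mathrm{TE}+\mathbb E_\theta\mathcal R\le n_0\text{ for all }n\ge n_0\},$$
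where $B\subset\Theta$ is a closed ball and $n_0$ is an integer. Fix one such set and put
$$\bar g_{n,a}(\theta,u)=\mathbb E_\theta\,\hat\phi_n(F_\theta(u,a),a).$$
Pass to a subsequence along which both functions converge weakly in $L^2(E_0\times\mathbb R^d,d\theta\otimes\mu)$. Their $L^1$ distance is $O(n^{-1/2})$, so they have the same limit $g_\theta(u)\in[0,1]$.

Let $E\subset E_0$ have positive measure. Lemma A.1 and the reverse Fatou lemma give $\int_EL_\theta(g_\theta)\,d\theta\le\int_Er^*\,d\theta$. We will show that, for each $\xi$ as in (1),
$$c_0\int_E\int g_\theta\operatorname{div}(\rho W_\theta\xi)\,du\,d\theta\le\int_Et^*\,d\theta.\tag{2}$$
The set $E$ is arbitrary, and countably many $\xi$ suffice in (1). It will follow that $L_\theta(g_\theta)\le r^*(\theta)$ and $J_\theta(g_\theta)\le t^*(\theta)$ almost everywhere on $E_0$. This gives $r^*(\theta)\ge\Phi_\theta(t^*(\theta))$, which proves (a) because $\Phi_\theta$ is nonincreasing.

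**Step 2: a test function.** Let $N\sim N(0,\mathrm{Id}_p)$ and fix $\lambda,R>0$. Define
$$k(s)=s^{-1}\,\mathbb E\big[N_1\tanh(\lambda sN_1)\mathbf 1_{|N|\le R}\big],$$
extended continuously at $0$. This function is positive, even and real analytic. It is nonincreasing on $[0,\infty)$ because $\tanh$ is concave there. Moreover $k(1)\to c_0$ as $\lambda,R\to\infty$. Put
$$\psi(u,z)=\frac{k(1)}{k(|\xi(u)|)}\tanh\big(\lambda\,\xi(u)\cdot z\big).$$
Then $\psi$ is smooth, odd in $z$, bounded by $1$, and zero for $u$ outside the support of $\xi$. By rotational symmetry,
$$\mathbb E\big[N\psi(u,N)\mathbf 1_{|N|\le R}\big]=k(1)\,\xi(u).$$

Take $\vartheta,\mathcal D,Z$ as in Lemma A.3, and include the learner's seed in $\mathcal D$. Let $B'\subset\Theta$ be a slightly larger closed ball. Let $\mathcal A$ be the event that $\hat\theta\in B'$ and that the distance in Lemma A.3 is at most $b_n$. Choose $b_n\to0$ slowly enough that $\mathbb P(\mathcal A)\to1$. Define
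$$\chi(u)=\mathbf 1_{\mathcal A}\mathbf 1_{|Z|\le R}\big(\psi(u,Z)-\bar\psi(u)\big),\qquad\bar\psi(u)=\mathbb E\big[\psi(u,Z)\mid\mathcal D,\ |Z|\le R\big].$$
On $\mathcal A$, oddness of $\psi$ gives $\|\bar\psi\|_{C^2}=O(b_n)$. Therefore
$$|\chi|\le1+o(1),\qquad\|\chi\|_{C^2}=O(1),\qquad\mathbb E[\chi(u)\mid\mathcal D]=0,\tag{3}$$
and, uniformly on $\mathcal A$,
$$\big\|\mathbb E[Z\chi\mid\mathcal D]-k(1)\xi\big\|_{C^1}\to0.\tag{4}$$

**Step 3: a change of variables.** Let
$$G_a(u)=\hat\phi_n(F_\vartheta(u,a),a),\qquad f_a(v)=\hat\phi_n(F_{\hat\theta}(v,a),a).$$
The function $f_a$ depends only on $\mathcal D$. We have $f_a=G_a\circ T_a$, where $T_a(v)=F_\vartheta^{-1}(F_{\hat\theta}(v,a),a)$. Write $W_{a,\theta}=V_{a,\theta}I(\theta)^{-1/2}$. On $\mathcal A\cap\{|Z|\le R\}$, implicit differentiation gives
$$T_a(v)=v-n^{-1/2}W_{a,\hat\theta}(v)Z+O(1/n)$$
in $C^1$ on compact sets. Substituting $u=T_a(v)$ and expanding $(\rho\chi)(T_av)\det DT_a(v)$ gives
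$$\int G_a\chi\rho\,du=\int f_a\chi\rho\,dv-n^{-1/2}\int f_a\operatorname{div}\big(\rho W_{a,\hat\theta}Z\chi\big)\,dv+O(1/n).\tag{5}$$
All integrands are supported in a fixed compact set, and the only property of $f_a$ used is $0\le f_a\le1$. Off this event, (5) holds because $\chi=0$.

By (3), the first term on the right of (5) has expectation exactly zero. Put $\kappa_a(\theta,u)=\operatorname{div}(\rho W_{a,\theta}\xi)(u)$. Then (4) gives
$$\sqrt n\,\mathbb E\int G_a\chi\,d\mu=-k(1)\,\mathbb E\Big[\mathbf 1_{\mathcal A}\int f_a\,\kappa_a(\hat\theta,v)\,dv\Big]+o(1).$$
The function $\kappa_a$ is continuous and compactly supported in $u$, and $\hat\theta-\vartheta\to0$ in probability. The same substitution and bounded convergence therefore let us replace the last expectation by $\mathbb E\int G_a\,\kappa_a(\vartheta,u)\,du$. This equals
$$\frac1{|E|}\int_E\int\bar g_{n,a}\,\kappa_a\,du\,d\theta\ \longrightarrow\ \frac1{|E|}\int_E\int g_\theta\,\kappa_a\,du\,d\theta .$$

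On the other hand, (3) gives $\int(G_0-G_1)\chi\,d\mu\le(1+o(1))\,\mathrm{TE}_\vartheta(\hat\phi_n)$. Since $\kappa_1-\kappa_0=\operatorname{div}(\rho W_\theta\xi)$, we obtain
$$k(1)\int_E\int g_\theta\operatorname{div}(\rho W_\theta\xi)\,du\,d\theta\le\limsup_n\int_E\sqrt n\,\mathbb E_\theta\mathrm{TE}\,d\theta\le\int_Et^*\,d\theta.$$
Letting $\lambda,R\to\infty$ proves (2). ∎

### A.3 Proof of Theorem 3.2(b)

Write $q_g(\theta)$ for the predictor $(x,a)\mapsto g(F_\theta^{-1}(x,a))$. Let compact sets $\Theta_k$ increase to $\Theta$. There are constants $C_k\ge k$ such that the following hold for all $g\in\mathcal G_k$, $\theta\in\Theta_k$, $\theta'\in\Theta$ and $(x,a,y)$:

- $|q_g(\theta')-q_g(\theta)-\partial_\theta q_g(\theta)(\theta'-\theta)|\le C_k|\theta'-\theta|^2$;
- $\ell(q_g(\theta'),y)\le C_k$ and $|\ell(q_g(\theta'),y)-\ell(q_g(\theta),y)|\le C_k|\theta'-\theta|$;
- $J_\theta(g)\le J_{\theta'}(g)+C_k|\theta'-\theta|$.

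For $\theta'$ near $\theta$, these follow from smoothness, the compact support of $\nabla g$, and the local Lipschitz property of $I$. For other $\theta'$, they follow from boundedness of the left sides. Choose $k_n\to\infty$ with $C_{k_n}\le\log n$ for large $n$. Now fix $\theta$.

**Total effect.** At $x=F_\theta(u,a)$ we have $q_g(\theta)=g(u)$ and $\partial_\theta q_g(\theta)=-\nabla g(u)^\top V_{a,\theta}(u)$. Hence
$$\mathrm{TE}(\hat\phi_n)\le\int|\nabla\hat g^\top V_\theta(\hat\theta-\theta)|\,d\mu+2\log n\,|\hat\theta-\theta|^2.$$
Asymptotic normality and bounded second moments give
$$\sqrt n\,\mathbb E\,|v\cdot I(\theta)^{1/2}(\hat\theta-\theta)|\to c_0$$
for each unit vector $v$. The convergence is uniform because these functions of $v$ are uniformly Lipschitz. Since $\hat g$ is independent of $\hat\theta$,
$$\sqrt n\,\mathbb E\,\mathrm{TE}\le(1+o(1))\,\mathbb EJ_\theta(\hat g)+o(1)\le(1+o(1))\big(t+O(m^{-1/2}\log n)\big)+o(1).$$

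**Risk.** Fix $g^\circ\in\mathcal G$ with $J_\theta(g^\circ)<t$. For large $n$, it is feasible in step 2 except with probability $O(1/m)$. That event contributes $O(m^{-1}\log n)$ to the expected risk.

The average loss in step 2 differs from $L_\theta(g)$, uniformly over $\mathcal G_{k_n}$, by at most
$$k_nC_{k_n}m^{-1/2}+C_{k_n}\mathbb E|\tilde\theta-\theta|=o(1)$$
in expectation. Also $\mathcal R(\hat\phi_n)\le L_\theta(\hat g)+C_{k_n}|\hat\theta-\theta|$. Thus $\limsup_n\mathbb E\mathcal R\le L_\theta(g^\circ)$, and Lemma A.2 finishes the proof. ∎

### A.4 Proof of Corollary 3.3

Suppose $J_\theta(g)=0$. Since $\rho>0$ and $I(\theta)$ is invertible, every column of $V_\theta$ annihilates $g$ in the sense of distributions. Their iterated brackets then do so too. Each coordinate field is locally a smooth combination of these fields, so $\nabla g=0$ and $g$ is constant. Now apply Theorem 3.2(a) with $t=0$. ∎

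### A.5 Proof of Theorem 3.5: lower bounds

We treat (a) and (b) together, each with its own rates. Fix a regular $M$ and a $\delta_n$-fair learner. Constants $C$ do not depend on $n$. In every model of $\mathcal M$, the density of $X$ given $A$ lies in $[K^{-d},K^d]$.

**Step 1: a family of nearby models.** Choose $\kappa_n\to0$ so slowly that $\alpha_j=\kappa_nr_j$ satisfies $\delta_n/\alpha_j\to0$ for all $j\notin S$.

For each such $j$, partition the range of $Z_j$ into cubes of side $h_j=1/\lceil r_j^{-1/\beta_j}\rceil$, which we call cells. If $A$ is a parent, use separate cells for its two values. Let $0\le b\le1$ be smooth and positive exactly on $(0,1)^{d_j}$, and let $b_{jk}$ be its copy rescaled to cell $k$. If $d_j=0$, the cells are the two values of $A$ and the $b_{jk}$ are their indicators.

For signs $\omega=(\omega_{jk})$, define
$$\Gamma_e(s)=s+e\,s(1-s),\qquad\epsilon_j^\omega(z)=\alpha_j\sum_k\omega_{jk}b_{jk}(z),\qquad H_j^\omega(x\mid z)=\Gamma_{\epsilon_j^\omega(z)}\big(H_j(x\mid z)\big).$$
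Leave the mechanisms in $S$ and the law of $Y$ given $(X,A)$ unchanged. Call the resulting model $M_\omega$, with structural map $F^\omega$ and law $P_\omega$.

The conditional density of $X_j$ is multiplied by $1+\epsilon_j^\omega(1-2H_j)$. Since $h_j^{\beta_j}\asymp r_j$, the Hölder norm of $H_j^\omega-H_j$ is $O(\kappa_n)$. Hence $M_\omega\in\mathcal M$ for large $n$, and $M_\omega\to M$ uniformly in $\omega$. The function $H_j^{-1}(s\mid z)$ is Lipschitz in $s$ and Hölder in $z$. Induction along the graph therefore gives $F^\omega\to F$ uniformly.

Draw $\omega$ uniformly and the data from $P_\omega^n$. In the rest of this section, $\mathbb E$ without a subscript refers to this mixture. Put
$$G_a^\omega(u)=\hat\phi_n(F^\omega(u,a),a),\qquad\Delta^\omega=|G_0^\omega-G_1^\omega|.$$
Then $\mathbb E\int\Delta^\omega\,du\le\delta_n$. Every subsequence thus has a further subsequence along which $\mathbb EG_0^\omega$ and $\mathbb EG_1^\omega$ converge weakly to a common $g$. It suffices to prove the bounds along such a subsequence.

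**Step 2: changing one world only.** Fix $j\notin S$ and $\iota>0$. Given $\omega$ and $u_{-j}$, let $z_0,z_1$ be the values of $Z_j$ in the two worlds. They depend on neither $u_j$ nor the signs of node $j$.

Let $k$ be the cell containing $z_0$, and obtain $\omega'$ from $\omega$ by flipping $\omega_{jk}$. For fixed $u_{-j}$, the map $\omega\mapsto\omega'$ is an involution. Write $e=\epsilon_j^\omega(z_0)$ and $\Lambda=dP^n_{\omega'}/dP_\omega^n$. Call the triple $(\omega,u_{-j},\text{data})$ *good* if
$$z_1\notin\text{cell }k,\qquad|e|\ge\iota\alpha_j,\qquad\Lambda\ge\tfrac12.$$
With $u_{-j}$ uniform, we bound the probability that each condition fails.

- The first fails with probability $o(1)$. This follows from regularity of $M$, since $F^\omega\to F$ and $h_j\to0$.
- The second fails with probability at most $C\,\mathrm{Leb}\{z\in(0,1)^{d_j}:b(z)<\iota\}$, which tends to $0$ with $\iota$.
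- The one-observation likelihood ratio is $1+O(\alpha_j)$ on cell $k$ and $1$ elsewhere. Its $\chi^2$ divergence is at most $C\alpha_j^2h_j^{d_j}\le C\kappa_n^2/n$, for either choice of rates. Hence $\mathbb E_\omega(\Lambda-1)^2\le\exp(C\kappa_n^2)-1$, and the third fails with probability $o(1)$.

For a good triple, regard all functions as functions of $s=u_j$. The flip leaves world $1$ unchanged. In world $0$, it has the same effect on $X_j$ as replacing $s$ by $\sigma(s)=\Gamma_e(\Gamma_{-e}^{-1}(s))$. It then has the same effect on all later features too. Thus $G_1^{\omega'}=G_1^\omega$ and $G_0^{\omega'}=G_0^\omega\circ\sigma$, so
$$|G_0^\omega\circ\sigma-G_0^\omega|\le\Delta^\omega+\Delta^{\omega'}.\tag{6}$$

**Step 3: the limit does not depend on $u_j$.** Let $\zeta\in C_c^\infty((0,1)^d)$ and put $\tilde\zeta=\partial_j(u_j(1-u_j)\zeta)$. We have $\sigma^{-1}(s)=s-2e\,s(1-s)+O(e^2)$ in $C^1$. A change of variables gives
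$$\int\zeta\,(G_0^\omega\circ\sigma-G_0^\omega)\,ds=-2e\int G_0^\omega\tilde\zeta\,ds+O(e^2).$$
With (6), every good triple satisfies
$$\Big|\int G_0^\omega\tilde\zeta\,ds\Big|\le\frac{\|\zeta\|_\infty}{2\iota\alpha_j}\int(\Delta^\omega+\Delta^{\omega'})\,ds+C\alpha_j.$$
Since $\mathbf 1_{\rm good}\le2\Lambda$, we have $\mathbb E_\omega[\mathbf 1_{\rm good}\Delta^{\omega'}]\le2\,\mathbb E_{\omega'}\Delta^{\omega'}$. Average over $\omega$, using the involution, and then over $u_{-j}$. This gives
$$\Big|\int\mathbb EG_0^\omega\,\tilde\zeta\,du\Big|\le\frac{3\|\zeta\|_\infty\delta_n}{2\iota\alpha_j}+C\alpha_j+\|\tilde\zeta\|_\infty\,\mathbb P(\text{not good}).$$
Let $n\to\infty$ and then $\iota\to0$ to obtain $\int g\tilde\zeta\,du=0$. Every test function on the open cube has the form $u_j(1-u_j)\zeta$, so $\partial_jg=0$ as a distribution. This holds for all $j\notin S$. Hence $g$ is a function of $u_S$, and $L_M(g)\ge\mathcal R_S(M)$.

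**Step 4: part (a).** Let $G_a=\hat\phi_n(F(\cdot,a),a)$, with the unperturbed $F$. For continuous $\chi$,
$$\int G_a^\omega\chi\,du=\int\hat\phi_n(x,a)\,\chi\big((F^\omega)^{-1}(x,a)\big)\,dP_\omega(x\mid a)=\int G_a\chi\,du+o(1).$$
This holds uniformly in $\omega$ and $\hat\phi_n$, because both $H_j^\omega$ and the densities converge uniformly. So $\mathbb EG_a$ also converges weakly to $g$, and Lemma A.1 gives
$$\liminf_n\mathbb E\,\mathcal R_M(\hat\phi_n)\ge\mathcal R_S(M).$$
The loss is nonnegative, so $\mathcal R_{M_\omega}\ge(1-o(1))\mathcal R_M$ for all predictors. Taking $M_n$ to be the $M_\omega$ with the largest expected risk proves the lower bound in (a).

**Step 5: part (b).** We show that the mixture law of the data is within $o(1)$ of $P_M^n$ in total variation. Then $\mathbb E_MG_a$ also converges weakly to $g$, and Lemma A.1 applies at $M$ itself.

Introduce the perturbations one node at a time. By convexity and the triangle inequality, it suffices to fix the signs of the earlier nodes and average over those of node $j$. Let $Q$ be the law before node $j$ is perturbed. Under $Q$, the variable $H_j(X_j\mid Z_j)$ is uniform given $Z_j$. For two sign vectors, it follows that
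$$\mathbb E_Q\big[(1+\epsilon_j^\omega(1-2H_j))(1+\epsilon_j^{\tilde\omega}(1-2H_j))\big]=1+\sum_k\omega_{jk}\tilde\omega_{jk}c_k,\qquad0\le c_k\le C\alpha_j^2h_j^{d_j}.$$
The $\chi^2$ divergence of the mixture from $Q^n$ is therefore at most
$$\prod_k\cosh(nc_k)-1\le\exp\big(Cn^2\alpha_j^4h_j^{d_j}\big)-1\le\exp(C\kappa_n^4)-1\to0.$$
The last inequality uses $r_j^{4+d_j/\beta_j}=n^{-2}$. ∎

### A.6 Proof of Theorem 3.5: upper bounds

Both learners predict $g(\tilde U_S)$, where $g$ is Lipschitz and $\tilde U_j=\tilde H_j(X_j\mid Z_j)$ for some $[0,1]$-valued functions $\tilde H_j$. For a non-descendant, $\tilde U_j$ is the same in both worlds. For a descendant, compare $\tilde U_j$ with $U_j$ in each world. Since the densities are bounded, in a model with mechanisms $H_j$ we get
$$\mathrm{TE}\le C\,\mathrm{Lip}(g)\sum_{j\in S\cap D}\|\tilde H_j-H_j\|_{L^1}.\tag{7}$$

Fix Lipschitz functions $g_1,g_2,\dots:[0,1]^S\to(0,1)$ that are uniformly dense among continuous $[0,1]$-valued functions. Shrinking toward $1/2$ as in Lemma A.2 shows that $\inf_iL_M(g_i)=\mathcal R_S(M)$ for every $M$.

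**Part (a).** We use the following consequence of Audibert and Tsybakov (2007, Theorem 3.2). Suppose a binary response has a $\beta$-Hölder regression function on $[0,1]^{d'}$, and the design density is bounded above and below. Then a truncated local polynomial estimator has expected $L^1$ error at most $Cn^{-\beta/(2\beta+d')}$, uniformly over such laws.

On the first half of the sample, apply this estimator to the response $\mathbf 1\{X_j\le x\}$ for each $x$. Work within each group if $A$ is a parent; both groups have size of order $n$ except with exponentially small probability. If $d_j=0$, use empirical distribution functions. This gives $\mathbb E\|\tilde H_j-H_j\|_{L^1}\le Cr_j$ uniformly on $\mathcal M$.

On the second half, choose among $g_1,\dots,g_k$ by minimizing the empirical loss. Let $C_k$ bound their losses, and the Lipschitz constants of both these functions and their losses. Let $k=k_n\to\infty$ so slowly that $kC_k\max_jr_j\to0$ and $C_kr_j=o(\delta_n)$ for $j\in S\cap D$.

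By (7), the learner is $\delta_n$-fair. Uniformly over $M'\in\mathcal M$,
$$\mathbb E_{M'}\mathcal R\le\min_{i\le k}L_{M'}(g_i)+C\,C_k\big(\max_jr_j+kn^{-1/2}\big)=\min_{i\le k}L_{M'}(g_i)+o(1).$$
If $M_n\to M$, the conditional distribution functions converge, so $L_{M_n}(g_i)\to L_M(g_i)$ for each $i$. This proves the upper bound in (a).

**Part (b).** Write $H_j^\circ$ for the mechanisms of the built-in model $M$, and $H_j$ for those of the true model. Choose $\tau=\tau_n$ with $r_j\ll\tau\ll\delta_n$ for all $j\in S\cap D$. We test each such mechanism. If there is none, no test is needed and (7) gives $\mathrm{TE}=0$.

Fix $j\in S\cap D$, and write $r=r_j$. Let $\Pi$ be the orthogonal projection, in the variable $z$, onto functions that are polynomials of degree less than $\beta_j$ on each cell of side $h_j\asymp r^{1/\beta_j}$. Let $\Pi(z,z')$ be its kernel. Denote the observations of $(X_j,Z_j)$ by $(x_i,z_i)$, and define
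$$e_i(x)=\mathbf 1\{x_i\le x\}-H_j^\circ(x\mid z_i),\qquad T=\frac1{n(n-1)}\sum_{i\ne i'}\Pi(z_i,z_{i'})\int_0^1e_i(x)e_{i'}(x)\,dx.$$
The test accepts if $T\le\tau^2$.

Let $f=H_j-H_j^\circ$, let $q$ be the density of $Z_j$, and put $v=\|\Pi(qf)\|$. Norms here are in $L^2(dz\,dx)$. Then $\mathbb ET=v^2$. The first-order projection of the U-statistic is $\int e_1(x)\,\Pi(qf)(z_1,x)\,dx$, which has second moment at most $Cv^2$. Its kernel has second moment at most $C\operatorname{rank}\Pi\le Ch_j^{-d_j}$. Hence
$$\operatorname{Var}T\le C\big(v^2/n+h_j^{-d_j}/n^2\big)\le C(v^2r^2+r^4).$$

Taylor's theorem gives $\|f-\Pi f\|\le Cr$. Since $q$ is bounded above and below,
$$v\,\|\Pi f\|\ge\langle qf,\Pi f\rangle\ge C^{-1}\|\Pi f\|^2-Cr\|\Pi f\|.$$
It follows that $\|f\|\le C(v+r)$.

If $v^2<2\tau^2$, this gives $\|f\|\le C\tau$. Otherwise, Chebyshev's inequality bounds the acceptance probability by $Cr^2/v^2$. In both cases, uniformly on $\mathcal M$,
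$$\|f\|\;\mathbb P(\text{accept})\le C\tau.\tag{8}$$
Under $M$ we have $v=0$, so the rejection probability is at most $Cr^4/\tau^4\to0$.

Choose indices $i_n$ with $L_M(g_{i_n})\to\mathcal R_S(M)$, slowly enough that $\mathrm{Lip}(g_{i_n})\,\tau=o(\delta_n)$. If every test accepts, output $g_{i_n}(\tilde U_S)$ with $\tilde H_j=H_j^\circ$. Otherwise output the constant $1/2$. By (7) and (8), this learner is $\delta_n$-fair, and its risk at $M$ converges to $\mathcal R_S(M)$. ∎

### A.7 Proof of Corollary 3.6

Every rate in Theorem 3.5(b) is at least $n^{-1/2}$, so $\delta_n$ selects the set $S$ of non-descendants. The parents of a non-descendant are themselves non-descendants. Hence $U_S$ and $X_S$ determine each other, and $\mathcal R_S(M)$ is the least risk of a function of $X_S$. ∎
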